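\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{A Short Convergence Proof for Batch ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Batch ADMM (BADM), due to Wang, Zhou and Li, trains a model by updating primal and dual variables on sub-batches. For Lipschitz gradients, a finite optimal loss $F^*$, a finite sampling error $\delta$ and a large enough penalty $\sigma$, its convergence theorem bounds the smallest squared gradient norm over $K$ steps by $12\delta+24\sigma(\cL^0-F^*)/K$, where $\cL^k$ is the augmented Lagrangian after $k$ steps. We give a proof that needs no descent of the augmented Lagrangian. After averaging over the sub-batches, one smoothness inequality and the parallelogram law produce a telescoping sum. From the standard start, with equal parameters and zero multipliers, the constants $12$ and $24$ improve to $0.03$ and $2$. The original statement leaves the start unspecified, and we show that it cannot hold for all starts. For an arbitrary start we prove it with an explicit correction term, which is unnecessary when the initial multipliers are the negative local gradients. We also prove it for an arbitrary start, without correction, when $\cL^0$ is replaced by $\cL^1$.
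\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{T}{raining} a deep model amounts to minimizing a non-convex average loss $F$ while reading only a small part of the data at each step. Wang, Zhou and Li \cite{badm} designed BADM, a variant of the alternating direction method of multipliers (ADMM), for this task. Their main result \cite[Theorem 2.1]{badm} is the estimate
\begin{equation}\label{target}
\min_{k=1,\ldots,K}\|\nabla F(\bz^k)\|^2\le 12\delta+\frac{24\sigma(\cL^0-F^*)}{K}
\end{equation}
for the global iterates $\bz^k$. It is stated for $\eta$-Lipschitz gradients, a finite optimal value $F^*$, a finite sampling error $\delta$, and parameters with $\sigma\ge\max\{5\eta,5\rho\}$. The purpose of this paper is to give a short proof.

\subsection{SGD-based analyses}
Stochastic gradient descent (SGD) with momentum is often analyzed through an auxiliary sequence that takes plain gradient steps, as in Yang, Lin and Li \cite{sum}. Wang and Yurtsever \cite{gsgdm} recently treated a general momentum scheme, containing quasi-hyperbolic momentum \cite{qhm}, under unbiased sampling. From the SGD literature we borrow one device: the smoothness inequality is written as a completed square, and the negative multiple of the squared step is kept. This form appears in Li, Bao, Zhang and Richt\'arik \cite[Lemma 2]{page}. We rederive it in one line.

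\subsection{ADMM-based analyses}
For non-convex problems, the usual approach is to show that the augmented Lagrangian decreases, to bound it from below, and to control the gradient by the residuals \cite{hong,fedgia}. The analysis of BADM is organized around such a descent property \cite[Lemma 2.1]{badm}. So is that of the later preconditioned method PISA \cite{pisa}.

Two other ideas from this literature are close to ours. Averaging the local updates is a classical way to simplify consensus ADMM \cite[Section 7.1]{boyd}. Ren et al.\ \cite{aim} observed that an ADMM-style multiplier is an exponential moving average of gradients, and so plays the role of momentum.

\subsection{Our contribution}
We show that the squared norm of the \emph{averaged} multiplier is all that must be added to the loss to make the analysis telescope. Under the hypotheses listed after \eqref{target}, this has the following consequences.

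\begin{itemize}
\item We obtain an $O(\delta+1/K)$ bound for every start (Theorem \ref{thm:main}). From the standard start, with equal parameters and zero multipliers, it gives \eqref{target} with $0.03$ and $2$ in place of $12$ and $24$. The weaker condition $\sigma\ge\max\{4\eta,\rho/2\}$ suffices. The whole proof is Appendix \ref{app:main}.

\item We address the initialization, which \cite{badm} leaves unrestricted. Some restriction or correction is necessary, because the right-hand side of \eqref{target} can be negative. Theorem \ref{thm:any} proves \eqref{target} for every start with an explicit correction, and for every start with $\cL^1$ in place of $\cL^0$. It gives \eqref{target} unchanged when the initial multipliers are close to the negative local gradients.

\item No start that the original descent lemma could cover is lost. Whenever the inequality of that lemma is true at the first step, \eqref{target} holds unchanged (Proposition \ref{prop:cover}).
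\end{itemize}

\subsection{Organization}
Section \ref{sec:alg} recalls BADM and states the results. Section \ref{sec:compare} relates the argument to earlier ones, Section \ref{sec:example} tests the role of the start on an example, and Section \ref{sec:end} concludes. The appendices contain the proofs.

\section{The BADM Algorithm and Its Convergence}\label{sec:alg}
The model, algorithm and assumptions below are those of \cite{badm}, written with a single iteration counter.

\subsection{Notation}
We use the Euclidean inner product and norm. The index $b\in\{1,\ldots,B\}$ labels batches, $s\in\{1,\ldots,S\}$ labels sub-batches, and a superscript $k$ counts steps. Sums over $s$ run over all $S$ values.

\subsection{Model description}
Let $f_i(\bw)$ be the loss of the parameter $\bw$ on the $i$th of $N$ samples. The indices are partitioned into nonempty sub-batches $\mathbb{N}_{bs}$. Write $F_{bs}$, $F_s$ and $F$ for the mean of the $f_i$ over $\mathbb{N}_{bs}$, over $\bigcup_b\mathbb{N}_{bs}$ and over all samples, respectively. With $\alpha_s:=\sum_b|\mathbb{N}_{bs}|/N$, we have
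\[
\sum_s\alpha_s=1,\qquad F=\sum_s\alpha_sF_s .
\]
As in \cite{badm}, the value $F^*:=\inf F$ is taken to be finite throughout.

\subsection{The algorithm}
Fix $\sigma,\rho>0$ and a \emph{start}, consisting of a global parameter $\bz^0$, local parameters $\bz_s^0$ and multipliers $\bv_s^0$. Step $k=\ell B+b\ge1$ processes batch $b$ in epoch $\ell\ge0$:
\begin{subequations}
\begin{align}
\bz^k&=\sum_s\alpha_s\big(\bz_s^{k-1}+\bv_s^{k-1}/\sigma\big),\label{up-global}\\
\bz_s^k&=\bz^k-\frac{\bg_s^k+\bv_s^{k-1}}{\rho+\sigma},\qquad \bg_s^k:=\nabla F_{bs}(\bz^k),\label{up-local}\\
\bv_s^k&=\bv_s^{k-1}+\sigma(\bz_s^k-\bz^k).\label{up-dual}
\end{align}
\end{subequations}
We call the start \emph{standard} if $\bz_s^0=\bz^0$ and $\bv_s^0=0$ for all $s$, with $\bz^0$ arbitrary. The start prescribed for PISA in \cite{pisa} is of this kind. The augmented Lagrangian in \eqref{target} is
\begin{equation}\label{def-L}
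\cL^k:=\sum_s\alpha_s\Big(F_s(\bz_s^k)+\langle\bv_s^k,\bz_s^k-\bz^k\rangle+\frac{\sigma}{2}\|\bz_s^k-\bz^k\|^2\Big).
\end{equation}

\subsection{Convergence analysis}
\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $\eta$-Lipschitz, where $\eta>0$.
\end{assumption}
\begin{assumption}\label{as:bias}
The sampling error $\delta:=100\sup_{b,s,\bw}\|\nabla F_s(\bw)-\nabla F_{bs}(\bw)\|^2$ is finite.
\end{assumption}
Assumption \ref{as:smooth} passes to means. Integrating the gradient along a segment therefore gives, for $h=F$ and for $h=F_s$,
\begin{equation}\label{smooth}
|h(\bw')-h(\bw)-\langle\nabla h(\bw),\bw'-\bw\rangle|\le\frac{\eta}{2}\|\bw'-\bw\|^2 .
\end{equation}
In place of $\cL^k$, we follow the nonnegative quantity
\[
E^k:=2\sigma\big(F(\bz^{k+1})-F^*\big)+\frac34\|\bv^k\|^2,\qquad \bv^k:=\sum_s\alpha_s\bv_s^k .
\]

\begin{lemma}\label{lem:step}
Suppose that Assumptions \ref{as:smooth} and \ref{as:bias} hold and $\sigma\ge\max\{4\eta,\rho/2\}$. For every start and every $k\ge1$,
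\begin{equation}\label{one-step}
\|\nabla F(\bz^k)\|^2\le\frac{3\delta}{100}+E^{k-1}-E^k .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth} and \ref{as:bias} hold and $\sigma\ge\max\{4\eta,\rho/2\}$. For every start and every $K\ge1$,
\begin{equation}\label{main}
\frac1K\sum_{k=1}^K\|\nabla F(\bz^k)\|^2\le\frac{3\delta}{100}+\frac{E^0}{K}.
\end{equation}
For the standard start, $E^0=2\sigma(\cL^0-F^*)\ge0$, and hence \eqref{target} holds.
\end{theorem}

This settles the rate. What remains is to express the constant through the augmented Lagrangian for other starts. For that we measure how far the multipliers are from the negative local gradients. Let $\tau_j$ be the least nonnegative number such that
\begin{equation}\label{def-tau}
\|\bv_s^j+\nabla F_s(\bz^j)\|\le\tau_j+\frac{\sigma}{5}\|\bz_s^j-\bz^j\|\qquad\text{for all }s.
\end{equation}

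\begin{theorem}\label{thm:any}
Suppose that Assumptions \ref{as:smooth} and \ref{as:bias} hold and $\sigma\ge\max\{5\eta,5\rho\}$. For every start, every $K\ge1$ and $j\in\{0,1\}$,
\begin{equation}\label{any}
\frac1K\sum_{k=1}^K\|\nabla F(\bz^k)\|^2\le\frac{3\delta}{100}+\frac{24\sigma(\cL^j-F^*)+64\tau_j^2}{K}.
\end{equation}
Moreover, $\tau_1^2\le\delta/100$. Hence \eqref{target} holds whenever $\tau_0^2\le\delta/6$, and it holds for every start if $\cL^0$ is replaced by $\cL^1$.
\end{theorem}

The condition on $\tau_0$ covers the natural gradient-based starts, with arbitrary $\bz^0$ and $\bz_s^0$. Since $\eta,\rho\le\sigma/5$, each of the choices
\[
\bv_s^0=-\nabla F_s(\bz^0),\qquad \bv_s^0=-\nabla F_s(\bz_s^0),\qquad \bv_s^0=-\nabla F_s(\bz^0)-\rho(\bz_s^0-\bz^0)
\]
has $\tau_0=0$. Using some $F_{bs}$ in place of $F_s$ gives $\tau_0^2\le\delta/100$. The third choice then includes every state produced by an earlier BADM step.

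\section{Comparison with Other Analyses}\label{sec:compare}
The route taken in \cite{badm} passes through the inequality
\begin{equation}\label{old}
\cL^k-\cL^{k-1}\le\frac{\delta}{2\sigma}-\frac{\sigma}{10}\sum_s\alpha_s\big(\|\bz_s^k-\bz^k\|^2+\|\bz^k-\bz^{k-1}\|^2\big).
\end{equation}
The version of \cite{badm} that we consulted states its results without proofs, but an argument of this type is written out in \cite{pisa}. Such an argument splits the change of the Lagrangian into one part for each block of variables. It then bounds each multiplier increment by comparing gradients at successive steps. To pass from \eqref{old} to \eqref{target}, one still needs a lower bound on $\cL^K$ and a bound on the gradient in terms of the residuals.

The proof of Theorem \ref{thm:main} has none of these stages. The local variables are eliminated by linear identities, $E^k$ is nonnegative by definition, and the gradient norm appears directly in the one-step inequality. We never use \eqref{old}. The next statement, on which neither theorem depends, shows that our bounds nevertheless reach every start for which \eqref{old} is true at $k=1$.

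\begin{proposition}\label{prop:cover}
Under the hypotheses of Theorem \ref{thm:any}, if the start satisfies $\cL^1\le\cL^0+\delta/(2\sigma)$, then \eqref{target} holds for all $K\ge1$.
\end{proposition}

Averaging also identifies BADM with a momentum method. Put $\mathbf{m}^k:=-\bv^k$, $\bg^k:=\sum_s\alpha_s\bg_s^k$ and $\beta:=\rho/(\rho+\sigma)$. The identities \eqref{local} and \eqref{avg} below give
\[
\mathbf{m}^k=\beta\mathbf{m}^{k-1}+(1-\beta)\bg^k,\qquad
\bz^{k+1}=\bz^k-\frac1\rho\,\bg^k-\Big(\frac1\sigma-\frac1\rho\Big)\mathbf{m}^k .
\]
This recursion has the form studied in \cite{gsgdm}. The stochastic analyses in \cite{sum,gsgdm,aim} assume unbiased gradients, however, and a fixed cycle of batches does not supply them. Our argument allows any error that is bounded in norm. It uses no auxiliary sequence, unlike \cite{sum}, and no gradient-tracking or displacement term in the Lyapunov function, unlike \cite{aim}. In the limit $\rho\to0$, the recursion becomes the forward-reflected step of Malitsky and Tam \cite{frb}, for which quadratic merit functions are known in the non-convex case \cite{bifrb}.

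\section{Evaluation of the Bound on an Example}\label{sec:example}
Take $B=1$ and $S=N=2$, with scalar losses $F_1(w)=(w-1)^2/2$ and $F_2(w)=(w+1)^2/2$. Then $F(w)=(w^2+1)/2$, $F^*=1/2$, $\eta=1$ and $\delta=0$. With $\sigma=5$ and $\rho=1$, all hypotheses stated in \cite{badm} hold.

\textbf{a) Unequal parameters.} Let $z^0=0$, $z_1^0=1/6$, $z_2^0=-1/6$ and $v_1^0=v_2^0=0$. Then $\cL^0=25/72+5/72=5/12$. The right-hand side of \eqref{target} equals $-10/K$, so \eqref{target} fails for every $K$.

\textbf{b) Arbitrary multipliers.} Let $z^0=z_1^0=z_2^0=0$ and $v_1^0=v_2^0=5$. Then $\cL^0=F^*$, while $z^1=1$ and $F'(z^1)=1$. So \eqref{target} fails for $K=1$. Together with a), this shows that neither half of the standard start is sufficient alone.

\textbf{c) The standard start.} Let all initial variables be zero. Then $z^1=0$, $z_1^1=-z_2^1=1/6$ and $v_1^1=-v_2^1=5/6$, which gives $\cL^1=5/9>1/2=\cL^0$. Thus \eqref{old} fails at $k=1$, although \eqref{target} holds by Theorem \ref{thm:main}.

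\section{Conclusion}\label{sec:end}
The global iterates of BADM depend on the local variables only through their averages. Under the original assumptions, this reduces the $O(\delta+1/K)$ rate to a smoothness inequality and the parallelogram law. The start affects only the constant. The form \eqref{target} of that constant is valid for the standard and gradient-based starts, and it needs a correction in general.

\appendices

\section{Proofs of Lemma \ref{lem:step} and Theorem \ref{thm:main}}\label{app:main}
Put $\eps:=\sqrt{\delta}/10$. For $k\ge0$, let $\bd_s^k:=\sigma(\bz_s^k-\bz^k)$ and $\bu^k:=\sigma(\bz^{k+1}-\bz^k)$. Write $\bd^k$ and $\bg^k$ for the $\alpha_s$-weighted averages of $\bd_s^k$ and $\bg_s^k$. By Assumption \ref{as:bias}, $\|\bg^k-\nabla F(\bz^k)\|\le\eps$ for $k\ge1$.

\begin{proof}[Proof of Lemma \ref{lem:step}]
The updates \eqref{up-local} and \eqref{up-dual} say that
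\begin{equation}\label{local}
\bv_s^{k-1}=\bv_s^k-\bd_s^k,\qquad \bg_s^k+\bv_s^k=-\frac{\rho}{\sigma}\,\bd_s^k .
\end{equation}
From \eqref{up-global} at step $k+1$ and the average of \eqref{local}, we get
\begin{equation}\label{avg}
\bu^k=\bv^k+\bd^k,\qquad \bv^{k-1}=\bv^k-\bd^k,\qquad \bg^k+\bu^k=\Big(1-\frac{\rho}{\sigma}\Big)\bd^k .
\end{equation}
Since $\eta/\sigma\le1/4$, inequality \eqref{smooth} gives
\begin{equation}\label{descent}
\begin{aligned}
2\sigma\big(F(\bz^{k+1})-F(\bz^k)\big)&\le2\langle\nabla F(\bz^k),\bu^k\rangle+\tfrac14\|\bu^k\|^2\\
&=\|\nabla F(\bz^k)+\bu^k\|^2-\|\nabla F(\bz^k)\|^2-\tfrac34\|\bu^k\|^2 .
\end{aligned}
\end{equation}
Since $|1-\rho/\sigma|\le1$, the third identity in \eqref{avg} gives
\[
\begin{aligned}
\|\nabla F(\bz^k)+\bu^k\|^2&\le(\eps+\|\bd^k\|)^2\le3\eps^2+\tfrac32\|\bd^k\|^2\\
&=3\eps^2+\tfrac34\big(\|\bu^k\|^2+\|\bv^{k-1}\|^2-2\|\bv^k\|^2\big),
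\end{aligned}
\]
where the equality is the parallelogram law for $\bv^k\pm\bd^k$. Insert this into \eqref{descent}. The terms in $\|\bu^k\|^2$ cancel, leaving
\[
\|\nabla F(\bz^k)\|^2\le3\eps^2+E^{k-1}-E^k-\tfrac34\|\bv^k\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sum \eqref{one-step} over $k=1,\ldots,K$ and use $E^K\ge0$. For the standard start, $\bv^0=0$, $\bz^1=\bz^0$ and $\cL^0=F(\bz^0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:any}}\label{app:any}
We keep the notation of Appendix \ref{app:main}. The second identity in \eqref{local} and $\rho\le\sigma/5$ give $\tau_1\le\eps$. Summing \eqref{one-step} over $j<k\le K$ shows that \eqref{any} will follow from
\begin{equation}\label{static}
\|\nabla F(\bz^j)\|^2+E^j\le24\sigma(\cL^j-F^*)+64\tau_j^2 .
\end{equation}
This concerns a single state, so we omit the index $j$. Set
\[
G:=\sigma(F(\bz)-F^*),\qquad D:=\Big(\sum_s\alpha_s\|\bd_s\|^2\Big)^{1/2},\qquad \be_s:=\bv_s+\nabla F_s(\bz),\qquad \be:=\bv+\nabla F(\bz).
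\]
By \eqref{def-tau}, $\|\be_s\|\le\tau+\|\bd_s\|/5$. Since $\sum_s\alpha_s\|\bd_s\|\le D$, we have $\|\bd\|\le D$ and $\|\be\|\le\tau+D/5$. Applying \eqref{smooth} to each $F_s$ in \eqref{def-L}, with $\eta\le\sigma/5$, yields
\begin{equation}\label{lower}
\sigma(\cL-F^*)\ge G+\sum_s\alpha_s\Big(\langle\be_s,\bd_s\rangle+\tfrac25\|\bd_s\|^2\Big)\ge G+\tfrac15D^2-\tau D .
\end{equation}
Next, \eqref{smooth} with $\bw'=\bw-\nabla F(\bw)/\eta$ gives the familiar bound
\begin{equation}\label{gap}
\|\nabla F(\bw)\|^2\le2\eta\,(F(\bw)-F^*).
\end{equation}
Hence $\frac34\|\bv\|^2\le\frac32\|\be\|^2+\frac32\|\nabla F(\bz)\|^2\le\frac32\|\be\|^2+G$. The identity $\bu=\bv+\bd$ and inequality \eqref{descent} use only \eqref{up-global} and \eqref{smooth}, so they also hold at index $0$. Therefore
\[
\begin{aligned}
\|\nabla F(\bz)\|^2+E&\le2G+\|\be+\bd\|^2+\tfrac34\|\bv\|^2\\
&\le3G+\big(\tau+\tfrac65D\big)^2+\tfrac32\big(\tau+\tfrac15D\big)^2
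=3G+\tfrac52\tau^2+3\tau D+\tfrac32D^2 .
\end{aligned}
\]
By \eqref{lower} and $G\ge0$, this exceeds $24\sigma(\cL-F^*)$ by at most
\[
\tfrac52\tau^2+27\tau D-3D^2\le\big(\tfrac52+\tfrac{243}{4}\big)\tau^2\le64\tau^2 .
\]
This proves \eqref{static}. The last assertion of the theorem follows from $3/100+64/6<12$.\qed

\section{Proof of Proposition \ref{prop:cover}}
By \eqref{any} with $j=1$, the left-hand side of \eqref{target} is at most
\[
0.03\,\delta+\frac{24\sigma(\cL^0-F^*)+12.64\,\delta}{K},
\]
which settles $K\ge2$.

For $K=1$, it suffices by \eqref{gap} to show that $F(\bz^1)\le\cL^0+\delta/(2\sigma)$. Use the notation of Appendix \ref{app:any} with $j=1$, so that $\tau\le\eps$. If $D\ge5\eps$, then \eqref{lower} gives $F(\bz^1)\le\cL^1$, and the claim follows.

If $D<5\eps$, put $\br_s:=\bv_s^0+\nabla F_s(\bz^1)=\be_s-\bd_s$. Then $\sum_s\alpha_s\|\br_s\|^2\le(\eps+6D/5)^2\le49\eps^2$. By \eqref{up-global}, $\bz^1$ minimizes the expression $\cL^0$ over its global variable. Replacing $\bz^0$ by $\bz^1$ there and applying \eqref{smooth} as in \eqref{lower}, we obtain
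\[
\sigma\big(\cL^0-F(\bz^1)\big)\ge\sum_s\alpha_s\min_{\bw}\Big(\langle\br_s,\bw\rangle+\tfrac25\|\bw\|^2\Big)
=-\tfrac58\sum_s\alpha_s\|\br_s\|^2\ge-\frac{\delta}{2},
\]
as required.\qed

\end{document}
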